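# Adaptive Cubic Regularization with a Small Weight Floor Can Be as Slow as Gradient Descent, with or without Negative Curvature

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive cubic regularization (ARC) finds an $\epsilon$-stationary point in $O(\epsilon^{-3/2})$ iterations when its cubic weight stays above a floor $\sigma_{\min}>0$. The SANC method of Park, Jung and Pardalos sets this floor to machine precision. It resets the weight to the gradient norm after very successful iterations, and takes a gradient or negative curvature step at unsuccessful ones.

We determine the worst-case complexity of both methods for Lipschitz objectives with Lipschitz gradient and Hessian, using exact derivatives and exact cubic steps. SANC needs $\Theta(\min\{\epsilon^{-2},\sigma_{\min}^{-1}\epsilon^{-3/2}\})$ expected iterations, and no other use of unsuccessful iterations does better. Its gain over ARC is at most logarithmic, and we find the order of this gain for first- and second-order optimality. We also give one smooth function on $\mathbb R^3$ on which ARC without a floor has $\|\nabla f(x_t)\|\ge c/(\sqrt t\log t)$ for all large $t$, from every starting point. For any $\omega>0$, SANC without a floor almost surely obeys the same bound, up to a factor $t^{-\omega}$, on a small multiple of this function.

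## 1 Introduction

The main theoretical argument for cubic regularization is its $O(\epsilon^{-3/2})$ iteration bound, against $O(\epsilon^{-2})$ for gradient descent. In practice the cubic weight is adapted by a ratio test, and trial steps that fail the test are discarded. Park, Jung and Pardalos (2019) proposed to move along the gradient or a direction of negative curvature at these unsuccessful iterations. We call such a move a *fallback*. Their Theorem 7 states bounds of $O(\epsilon^{-3/2})$ and $O(\epsilon^{-3})$ iterations for first- and second-order optimality.

This leaves two questions. The constant in the first-order bound contains $1/\sigma_{\min}$, the reciprocal of machine precision. Is that factor real? And how much can a fallback gain over standing still?

The factor is real, and a curved valley explains why. Suppose that the valley floor has a small slope $\mu$. A tangent step of length $u$ gains about $\mu u$. It also leaves the floor by about $u^2$, which costs about $u^4$. The ratio test lowers the weight until gain and cost balance, at $u\approx\mu^{1/3}$. The iterates then sit on the valley wall, where the gradient is about $\mu^{2/3}$, and each step gains about $\mu^{4/3}$. The gain is thus the square of the gradient norm, as in gradient descent.

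Our contributions, all for exact derivatives, are as follows.

- For exact cubic steps, we prove a lower bound of $\Omega(\min\{\epsilon^{-2},\sigma_{\min}^{-1}\epsilon^{-3/2}\})$ iterations that holds for every fallback. SANC attains it.
- In the same setting, we find the worst-case gain of SANC over ARC up to a constant factor, for every floor in the first-order case and every positive floor in the second-order case.
- We show that a single helical valley makes ARC without a floor slow from every starting point, even when the subproblems are solved only to the standard relative accuracy. After scaling, the example also applies to SANC.

## 2 Related Works

**Cubic regularized Newton method.** The method goes back to Griewank (1981), and the $O(\epsilon^{-3/2})$ bound to Nesterov and Polyak (2006). This order is optimal among all algorithms in high dimension (Carmon et al., 2020). Cartis et al. (2011a,b) introduced ARC. They bound its successful iterations by $O(\epsilon^{-2})$ in general, and by $O(\epsilon^{-3/2})$ when the weights are bounded away from zero. The reset to the gradient norm comes from their implementation and is also used by Kohler and Lucchi (2017). Our upper bounds combine their estimates, and our lower bounds show that the floor cannot be dropped.

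Hamad and Hinder (2022) study how adaptivity affects the constants in such bounds. A recent preprint (arXiv:2612.08428) proves lower bounds on the cost of adaptivity for trust-region methods, using a prescribed chain of Newton steps.

**Examples of slow convergence.** Cartis et al. (2010) constructed functions on which Newton's method needs nearly $\epsilon^{-2}$ iterations and ARC needs nearly $\epsilon^{-3/2}$. Cartis et al. (2012) did the same for the second-order bound $\epsilon^{-3}$. Our Section 4.2 borrows their technique of interpolating prescribed iterates, and the pairing of a stiff and a flat coordinate from their Newton example. Toint (2024) showed that slow examples for adaptive regularization are not isolated among functions.

These constructions prescribe a trajectory, whereas the function in Section 4.3 does not depend on the starting point. That curved valleys slow down descent methods is classical (Rosenbrock, 1960; Jarre, 2013). We know of no earlier example with Lipschitz Hessian on which ARC with exact steps is polynomially slower than $\epsilon^{-3/2}$.

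**Negative curvature approaches.** Curtis and Robinson (2019) and Liu et al. (2018) combine gradient and negative curvature steps. The fallback of SANC, and the estimate of its expected decrease, come from the latter paper.

## 3 Formulation of Adaptive Cubic Regularization with a Fallback

### 3.1 Problem statement

We minimize a smooth function $f:\mathbb R^d\to\mathbb R$ in exact arithmetic, using $g_t=\nabla f(x_t)$ and $H_t=\nabla^2f(x_t)$. A finite sum with identical components gives exact derivatives at every batch size, so our examples are also instances of the subsampled problem. The local model is

$$m_t(s)=f(x_t)+g_t^Ts+\tfrac12s^TH_ts+\tfrac13\sigma_t\|s\|^3 .$$

### 3.2 Algorithm

**Algorithm 1.** The inputs are $x_0$, $\gamma>1$, $0<\eta_1<\eta_2<1$, $\sigma_0>0$ and a floor $\sigma_{\min}\in[0,\sigma_0]$. For $t=0,1,\dots$:

1. Compute a step $s_t$, the predicted decrease $P_t=f(x_t)-m_t(s_t)$, and $\rho_t=(f(x_t)-f(x_t+s_t))/P_t$.
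2. If $\rho_t<\eta_1$, the iteration is *unsuccessful*. Set $x_{t+1}=x_t+d_t$, where $d_t$ is the fallback, and $\sigma_{t+1}=\gamma\sigma_t$.
3. Otherwise it is *successful*, and $x_{t+1}=x_t+s_t$. If $\rho_t\le\eta_2$, keep the weight. If $\rho_t>\eta_2$, the iteration is *very successful*, and the weight follows one of two rules, fixed in advance:

$$\sigma_{t+1}=\max\{\sigma_{\min},\min\{\sigma_t,\|g_t\|\}\},\tag{R}$$

$$\sigma_{t+1}=\max\{\sigma_{\min},\sigma_t/\gamma\}.\tag{G}$$

ARC is the case $d_t=0$, with either rule.

### 3.3 Newton step from the cubic model

We call a step *exact* if it is a global minimizer of $m_t$. By Theorem 3.1 of Cartis et al. (2011a), $s$ is exact if and only if

$$(H_t+\lambda I)s=-g_t,\qquad \lambda=\sigma_t\|s\|,\qquad H_t+\lambda I\succeq0,\tag{1}$$

and it is unique when $H_t+\lambda I\succ0$. For an exact step,

$$P_t=-\tfrac12g_t^Ts_t+\tfrac16\sigma_t\|s_t\|^3\ge\tfrac16\sigma_t\|s_t\|^3.\tag{2}$$

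We call a step *accurate* if

$$m_t(s_t)\le\min_{\alpha\ge0}m_t(-\alpha g_t)\qquad\text{and}\qquad\|\nabla m_t(s_t)\|\le\|s_t\|\,\|g_t\|.\tag{3}$$

Exact steps are accurate. So are Lanczos steps stopped by the rule $\|\nabla m_t(s)\|\le\kappa\min\{1,\|s\|\}\|g_t\|$, with $\kappa<1$, of Cartis et al. (2011b).

### 3.4 Negative curvature fallback

Let $(\theta_t,v_t)$ be a leftmost eigenpair of $H_t$, with $\|v_t\|=1$. With exact derivatives, SANC uses rule (R) and

$$d_t=\begin{cases}\pm\dfrac{2|\theta_t|}{L_2}v_t&\text{if }\ \dfrac{2(-\theta_t)^3}{3L_2^2}-\dfrac{\epsilon\theta_t^2}{6L_2^2}>\dfrac{\|g_t\|^2}{4L_1},\\[2mm]-g_t/L_1&\text{otherwise.}\end{cases}\tag{4}$$

The sign is uniformly random, and $L_1,L_2$ are the constants of Assumption 2 below.

## 4 Theoretical Analysis

All proofs are in the appendix.

### 4.1 Definition and assumptions

**Assumption 1 (Bounded gap).** $f(x_0)-\inf f\le\Delta$.

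**Assumption 2 (Lipschitz continuity).** The maps $f$, $\nabla f$ and $\nabla^2f$ are Lipschitz with constants $L_0$, $L_1$ and $L_2$.

**Definition 1 (Iteration complexity).** Let $T_1$ be the first $t$ with $\|g_t\|\le\epsilon$. Let $T_2$ be the first $t$ with both $\|g_t\|\le\epsilon$ and $\theta_t\ge-\epsilon$. We write $N_i$ for the supremum of $\mathbb E T_i$ over all dimensions and all $(f,x_0)$ satisfying Assumptions 1 and 2.

Constants may depend on $\gamma,\eta_1,\eta_2,\sigma_0,\Delta,L_0,L_1,L_2$. They never depend on $\epsilon$ or $\sigma_{\min}$.

### 4.2 Worst-case iteration complexity for first- and second-order optimality

The first lemma collects known estimates.

**Lemma 1 (Weight bound and sufficient decrease).** Under Assumption 2, with accurate steps, there is $c>0$ such that the following hold.

(a) $\sigma_t\le\sigma_{\max}:=\max\{\sigma_0,\gamma L_2/2\}$.

(b) A successful iteration decreases $f$ by at least $c\|g_t\|^2$. If the step is exact, the decrease is also at least $c\sigma_t\|g_{t+1}\|^{3/2}$ and at least $c(-\theta_t)^3$.

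(c) The fallback (4) decreases $f$ in expectation by at least $\|g_t\|^2/(4L_1)$. If $\theta_t<-\epsilon$, the expected decrease is also at least $\epsilon^3/(2L_2^2)$.

The lower bounds use a zigzag path between two walls. A trial step that overshoots the next corner hits a wall and is rejected.

**Lemma 2 (Zigzag interpolation).** Let $0<\ell\le1$, $0\le b\le\ell^2$, and $D>0$ with $b^2\le D=O(\ell^3)$. Put $N=\lfloor1/D\rfloor$ and

$$p_k=\big((-1)^kb,\ k\ell,\ (-1)^k\ell\big),\qquad0\le k\le N.$$

For $k<N$, take numbers $e_k=O(\ell^3)$, vectors $\hat g_k=O(\ell^2)$, and symmetric matrices $\hat H_k=\operatorname{diag}(1,0,0)+O(\ell)$. Put $e_N=0$. Then some smooth $f$ on $\mathbb R^3$ has the following properties.

(a) $f(p_k)=b^2/2-kD+e_k$ for $k\le N$. Also $\nabla f(p_k)=\hat g_k$ and $\nabla^2f(p_k)=\hat H_k$ for $k<N$.

(b) Let $k<N$, $e_k=0$ and $\tau\ge\gamma^{1/3}$. If $x$ has the same last two coordinates as $p_k+\tau(p_{k+1}-p_k)$, then $f(x)\ge f(p_k)$.

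(c) Assumptions 1 and 2 hold with $x_0=p_0$, with constants depending only on $\gamma$ and the implied constants above.

Define

$$S=\min\Big\{\epsilon^{-2},\frac{\epsilon^{-3/2}}{\sigma_{\min}}\Big\},\qquad J_1=1+\log\frac{\max\{\sigma_{\min},\sqrt\epsilon\}}{\max\{\sigma_{\min},\epsilon\}},\qquad J_2=1+\log\frac{\sigma_0}{\sigma_{\min}}.$$

**Theorem 3 (Worst-case iteration complexity).** Let Algorithm 1 use exact steps. Suppose that $\Delta,L_0,L_1,L_2$ exceed a constant depending only on $\gamma,\eta_1,\eta_2,\sigma_0$. For all sufficiently small $\epsilon$, the following hold uniformly in $\sigma_{\min}\in[0,\sigma_0]$, with $\sigma_{\min}>0$ in the last column.

| Method | $N_1$ | $N_2$ |
|---|---|---|
| ARC with rule (R) | $\Theta(SJ_1)$ | $\Theta(\epsilon^{-3}J_2)$ |
| SANC | $\Theta(S)$ | $\Theta(\epsilon^{-3})$ |
| ARC with rule (G) | $\Theta(S)$ | $\Theta(\epsilon^{-3})$ |
| Any fallback, either rule | $\Omega(S)$ | $\Omega(\epsilon^{-3})$ |

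All the lower bounds hold in dimension three.

**Remark 1.** Theorem 3 is consistent with Theorem 7 of Park et al., and shows that its factor $1/\sigma_{\min}$ cannot be removed. The floor improves on $\epsilon^{-2}$ only when $\epsilon<\sigma_{\min}^2$. For $\sigma_{\min}=2^{-52}$, this requires $\epsilon<5\cdot10^{-32}$.

**Remark 2.** The fallback of SANC is optimal in order among all fallbacks. For first-order optimality it saves a factor $\Theta(\log(1/\epsilon))$ when $\epsilon\ge\sigma_{\min}$. For second-order optimality it saves $\Theta(J_2)$, which is unbounded as the floor tends to zero. Replacing (R) by (G) gives the same savings.

**Remark 3.** The experiments of Park et al. use five Lanczos iterations. These give the exact step in our examples, since $H_t+\lambda I\succ0$ at every trial and the minimizer therefore lies in the Krylov space. Their analysis also permits an absolute inner tolerance comparable to $\epsilon$. Our examples do not cover so loose a tolerance.

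### 4.3 Slow convergence from every starting point

The functions in Theorem 3 depend on $\epsilon$ and on the starting point. We now remove both dependences. On $\mathbb C\times\mathbb R=\mathbb R^3$, let

$$F(z,y)=\psi(z-e^{iy})+h(y).$$

Here $\psi$ is smooth and radial, and equals $|w|^2/2$ for $|w|\le1$. Its radial derivative is nondecreasing, and is constant for $|w|\ge2$. The function $h$ is smooth, convex and decreasing. It is affine for $y\le2$ and equals $1/\log y$ for $y\ge3$. Within the tube $|z-e^{iy}|\le1$, $y\ge3$, we thus have

$$F=\tfrac12(\operatorname{Re}z-\cos y)^2+\tfrac12(\operatorname{Im}z-\sin y)^2+\frac1{\log y}.$$

All derivatives of $F$ of positive order are bounded. Moreover $\inf F=0$, and $\nabla F$ never vanishes.

At an iterate $(z,y)$, write

$$a=|z-e^{iy}|,\qquad\ell=(-h'(y))^{1/3},\qquad q=\max\{\sqrt a,\ell\}.$$

Let $u$ be the $y$-component of the step, and let a superscript $+$ refer to the next iterate.

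**Lemma 4 (One iteration near the helix).** There is $C_1\ge1$, depending only on $\eta_2$, with the following property. For each $M\ge1$ there are $\delta,c>0$ such that (a)–(d) hold whenever $F(z,y)\le\delta$, $0<\sigma\le\sigma_{\max}$, and the step is accurate.

(a) If $\sigma\ge C_1q$, the iteration is very successful.

(b) If it is successful, then $|u|\le7q$ and $(a^+)^2\le(1-\eta_1/4)a^2+14\ell^3q$.

(c) If it is successful, $a\le M\ell^2$ and $\sigma\le M\ell$, then $a^+\ge c\ell^2$.

(d) If $L_1\ge6$, the fallback (4) is a gradient step. It satisfies $|u|\le q$, $\ a^+/(\ell^+)^2\le\max\{a/\ell^2,1\}$, and $\|g^+\|\ge e^{-6/L_1}\|g\|$.

**Theorem 5 (Slow convergence from every starting point).** Apply one of the following methods to $F$, with any fixed deterministic solver that returns accurate steps:

- ARC with either rule, in which case put $\omega=0$;
- SANC with fixed parameters and valid Lipschitz constants $L_1\ge6$ and $L_2$, in which case put $\omega=6/(L_1\log\gamma)$.

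There is $c>0$ such that, for every starting point, there are $K$ and $\bar\sigma>0$ with the following property. For every floor $\sigma_{\min}\in[0,\bar\sigma]$,

$$\|\nabla F(x_t)\|\ge\frac{c}{t^{1/2+\omega}\log t}\qquad\text{for all }t\ge K\text{ such that }\ \sigma_{\min}^2\le\frac{c}{\sqrt t\log t}.$$

For SANC this holds almost surely, and $K,\bar\sigma$ may depend on the random signs.

**Remark 4.** From every starting point, ARC without a floor therefore needs $\Omega(\epsilon^{-2}/\log^2(1/\epsilon))$ iterations on $F$ as $\epsilon\to0$. For exact steps, this matches Theorem 3 up to logarithms. Exact steps with the constant weight $L_2/2$ need only $O(\epsilon^{-3/2})$ iterations on the same function.

**Remark 5.** Running SANC on $\alpha F$ is the same as running it on $F$ with $L_1,L_2,\sigma_0,\sigma_{\min},\epsilon$ divided by $\alpha$. For any given $L_1,L_2$, a small multiple of $F$ therefore makes $\omega$ as small as desired.

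## 5 Conclusion

With exact derivatives and exact steps, the $\epsilon^{-3/2}$ complexity of adaptive cubic regularization depends on the floor, and a floor at machine precision leaves the order at $\epsilon^{-2}$ for all practical tolerances. Moving at unsuccessful iterations removes the logarithmic cost of resetting the weight, and no fallback can remove more. The helical valley shows that the slow rate needs neither a special starting point nor rough higher derivatives. We have not studied how sampling noise changes the behavior in that valley.

## A Appendix

### A.1 Worst-case iteration complexity

**Proof of Lemma 1.** (a) If $\sigma_t\ge L_2/2$, Taylor's theorem gives $f(x_t+s_t)\le m_t(s_t)$. Hence $\rho_t\ge1$, and the weight does not increase.

(b) By (3), for every $\alpha\ge0$,

$$P_t\ge\big(\alpha-\tfrac12L_1\alpha^2-\tfrac13\sigma_{\max}L_0\alpha^3\big)\|g_t\|^2.$$

A small constant $\alpha$ gives the first bound. For an exact step, (1) gives $\|g_{t+1}\|\le(L_2/2+\sigma_{\max})\|s_t\|^2$ and $\sigma_t\|s_t\|\ge-\theta_t$. Substituting these into (2) gives the other two bounds.

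(c) The gradient step decreases $f$ by at least $\|g_t\|^2/(2L_1)$. The curvature step is chosen only if $\theta_t<0$. Its linear term has mean zero, so its expected decrease is at least $2|\theta_t|^3/L_2^2-4|\theta_t|^3/(3L_2^2)$. In either case, the expected decrease is at least the larger side of the test in (4). If $\theta_t<-\epsilon$, the left side is at least $\epsilon^3/(2L_2^2)$. ∎

**Proof of Lemma 2.** Take $\psi$ from Section 4.3, restricted to $\mathbb R$. Let $\beta$ be smooth and convex, equal to $-y$ for $y\le2$ and constant for $y\ge3$. Then $\beta(y)\ge-y$ everywhere. Let $W\ge0$ be smooth, even and zero on $[-1,1]$, with bounded derivatives of positive order, and with $W(2\tau-1)\ge\tau+1$ for $\tau\ge\gamma^{1/3}$. Put

$$f_0(x)=\psi(x^{(1)})+\beta(Dx^{(2)}/\ell)+D\,W(x^{(3)}/\ell).$$

At $p_k$, this function has value $b^2/2-kD$, gradient $O(\ell^2)$ and Hessian $\operatorname{diag}(1,0,0)$.

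Let $Q_k$ be the quadratic polynomial that corrects these three quantities to the prescribed ones. Let $\chi$ be a smooth cutoff, equal to one near $0$ and supported in the ball of radius $\min\{1/2,\gamma^{1/3}-1\}$. Define

$$f(x)=f_0(x)+\sum_{k<N}\chi\big((x-p_k)/\ell\big)Q_k(x).$$

The corrections have disjoint supports, which gives (a). Their derivatives of order $j\le3$ are $O(\ell^{3-j})$. Since $D=O(\ell^3)$, the first three derivatives of $f_0$ are bounded, and $f_0\ge\inf\beta$. This gives (c).

In (b), $|x^{(3)}|=(2\tau-1)\ell$, so $x$ lies outside all the supports. Therefore

$$f(x)\ge-(k+\tau)D+(\tau+1)D=D-kD\ge f(p_k).\qquad∎$$

**Proof of Theorem 3.** Put $\nu=\max\{\sigma_{\min},\sqrt\epsilon\}$ and $\underline\sigma=\max\{\sigma_{\min},\epsilon\}$. Then $S=\epsilon^{-3/2}/\nu$ and $J_1=1+\log(\nu/\underline\sigma)$.

*(a) First-order upper bounds.* For ARC and SANC, each iteration has nonnegative conditional expected decrease. The expected sum of these decreases is at most $\Delta$. By Lemma 1(b), a successful iteration $t\le T_1-2$ decreases $f$ by at least $c\epsilon^{3/2}\max\{\nu,\sigma_t\}$. Hence

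$$\mathbb E\sum_{\substack{t\le T_1-2\\ \text{successful}}}\max\{1,\sigma_t/\nu\}=O(S).\tag{5}$$

Under (G), after $n_u$ unsuccessful and $n_s$ successful iterations, the weight is at least $\sigma_0\gamma^{n_u-n_s}$. Lemma 1(a) then gives $n_u\le n_s+O(1)$, so $N_1=O(S)$.

Under (R), we have $\sigma_t\ge\underline\sigma$ up to time $T_1$. If $j$ consecutive unsuccessful iterations precede a successful iteration $t$, then $\gamma^j\le\sigma_t/\underline\sigma$. Thus

$$j+1=O\big(J_1\max\{1,\sigma_t/\nu\}\big).$$

Only $O(\log(1/\epsilon))$ iterations follow the last one counted in (5). Hence $N_1=O(SJ_1)$ for ARC and SANC.

For SANC, every iteration before $T_1$ also gains $\Omega(\epsilon^2)$ in expectation, so $N_1=O(\epsilon^{-2})$. Either $J_1=1$ or $S=\epsilon^{-2}$, and therefore $N_1=O(S)$.

*(b) Second-order upper bounds.* Each successful iteration before $T_2$ gains $\Omega(\epsilon^3)$. So does each SANC fallback, in expectation. Under (G), use $n_u\le n_s+O(1)$. For ARC under (R), a run of unsuccessful iterations has length at most $\log_\gamma(\sigma_{\max}/\sigma_{\min})=O(J_2)$.

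*(c) First-order lower bounds.* In parts (c) and (d), constants depend only on $\gamma,\eta_1,\eta_2,\sigma_0$. Use Lemma 2 with

$$\ell=\sqrt\epsilon,\qquad b=\epsilon,\qquad D=31\gamma\nu\epsilon^{3/2}.$$

Then $N=\Theta(S)$. The vectors $\hat s_k=p_{k+1}-p_k$ have a common length $r\le3\ell$. Given a weight $\hat\sigma_k$, put

$$\lambda_k=\hat\sigma_kr,\qquad\hat H_k=\operatorname{diag}(1,0,0),\qquad\hat g_k=-(\hat H_k+\lambda_kI)\hat s_k.$$

By (1), $\hat s_k$ is the unique exact step at $p_k$ for the weight $\hat\sigma_k$.

We choose the weights recursively, starting from $\hat\sigma_0=\sigma_0$. Let $\sigma'_{k+1}$ be the result of applying (R) or (G) to $\hat\sigma_k$ and $\|\hat g_k\|$.

- For an arbitrary fallback, set $\hat\sigma_{k+1}=\sigma'_{k+1}$.
- For ARC under (R), set $\hat\sigma_{k+1}=\gamma^j\sigma'_{k+1}$, with the least integer $j\ge0$ that makes this at least $\sqrt\epsilon$.

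For small $\epsilon$, all these weights are at most $\sigma_0$. Hence

$$2\epsilon\le\|\hat g_k\|\le(2+9\sigma_0)\epsilon.$$

Since $\hat H_k\succeq0$, the predicted decrease satisfies

$$\hat P_k\le-\hat g_k^T\hat s_k\le4\epsilon^2+27\hat\sigma_k\epsilon^{3/2}.$$

Set $e_k=\sum_{i=k}^{N-1}\max\{\hat P_i-D,0\}$. Under (R), for $k\ge1$, we have $\hat\sigma_k\le\gamma\nu$ and so $e_k=0$. Under (G), $\hat\sigma_k=\max\{\sigma_{\min},\gamma^{-k}\sigma_0\}$. In both cases $e_k=O(\ell^3)$, so Lemma 2 applies. Moreover $f(p_k)-f(p_{k+1})\ge\hat P_k$, so the step $\hat s_k$ is very successful.

With the first choice of weights, the method visits $p_0,p_1,\dots,p_N$ and never uses its fallback. Thus $T_1\ge N=\Omega(S)$.

With the second choice, consider a trial at $p_k$, $k\ge1$, with weight $\sigma\le\hat\sigma_k/\gamma$. Let $s$ be its exact step, and put $\lambda=\sigma\|s\|$ and $\tau=\lambda_k/\lambda$. By (1), the last two coordinates of $s$ are $\tau$ times those of $\hat s_k$. The first coordinate is multiplied by a factor between $1$ and $\tau$. Therefore

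$$\lambda\le\max\{1,\tau\}\lambda_k/\gamma,$$

which forces $\tau\ge\sqrt\gamma$. By Lemma 2(b), the trial is rejected.

ARC thus stays at $p_k$ until its weight reaches $\hat\sigma_k$. Since $\sigma'_k=O(\underline\sigma)$, it spends $\Omega(J_1)$ iterations there. Hence $T_1=\Omega(SJ_1)$.

*(d) Second-order lower bounds.* Take $\ell=\epsilon/\sigma_0$, $b=0$ and $e_k=0$, so that $r=\sqrt5\,\ell$. For weights $\hat\sigma_k\in[\sigma_0,\gamma\sigma_0]$, put

$$\lambda_k=\hat\sigma_kr\ge\sqrt5\,\epsilon,\qquad\hat H_k=\operatorname{diag}(1,\zeta-\lambda_k,\zeta-\lambda_k),\qquad\hat g_k=-\zeta\hat s_k,$$

where $0<\zeta\le\min\{(1-\gamma^{-2/3})\epsilon,\ \sigma_{\min}/r\}$. Then $\hat H_k$ has an eigenvalue below $-\epsilon$. By (1) and (2), $\hat s_k$ is the unique exact step for the weight $\hat\sigma_k$, and $\hat P_k=\Theta(\epsilon^3)$.

For an arbitrary fallback, take $\hat\sigma_k=\sigma_0$ for all $k$, and $D=\eta_2\hat P_0$. Every ratio equals $\eta_2$, so each step is accepted and the weight never changes. Hence $T_2\ge N=\Omega(\epsilon^{-3})$.

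For ARC under (R), let $j=\lceil\log_\gamma(\sigma_0/\sigma_{\min})\rceil$. Take $\hat\sigma_0=\sigma_0$, $\hat\sigma_k=\gamma^j\sigma_{\min}$ for $k\ge1$, and $D=\max\{\hat P_0,\hat P_1\}$. Each step $\hat s_k$ is very successful. It resets the weight to $\sigma_{\min}$, because $\|\hat g_k\|\le\sigma_{\min}$.

By (1), the trial step for a weight $\sigma\le\hat\sigma_k/\gamma$ is $\tau\hat s_k$, with $\sigma\tau r>\lambda_k-\zeta$. Thus $\tau>\gamma(1-\zeta/\lambda_k)\ge\gamma^{1/3}$, and the trial is rejected. Every node after the first costs $j+1$ iterations, so $T_2=\Omega(\epsilon^{-3}J_2)$. ∎

### A.2 Slow convergence from every starting point

**Proof of Lemma 4.** On $\{F\le\delta\}$ we have $a\le\sqrt{2\delta}$ and $y\ge e^{1/\delta}$. Hence $q$ is uniformly small when $\delta$ is small, and we use this throughout. Put $\mu=\ell^3=1/(y\log^2y)$. Then $0\le h''(y)\le\mu$, and $|h'''|=O(\mu)$ on $[y-1,y+1]$. Also,

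$$|(\log\ell)'(y)|\le1/y\qquad(y\ge3).\tag{6}$$

Write $w=e^{-iy}z-1$, so that $|w|=a$, and write a step as $s=(e^{iy}v,u)$. Put

$$\xi=w+v-iu,\qquad E(u)=1+iu-e^{iu}.$$

The value of $a$ at the trial point is $|\xi+E(u)|$. We have

$$\tfrac15\min\{u^2,|u|\}\le|E(u)|\le\tfrac12u^2.\tag{7}$$

The lower bound follows from $1-\cos u\ge2u^2/\pi^2$ for $|u|\le\pi$, and from $|u-\sin u|\ge|u|-1$ otherwise.

Expanding $F$ to second order gives the model

$$m(s)=\tfrac12|\xi|^2+h(y)-\mu u+\tfrac12\big(\operatorname{Re}w+h''(y)\big)u^2+\tfrac13\sigma\|s\|^3.\tag{8}$$

In these coordinates $g=(w,-\operatorname{Im}w-\mu)$. Consequently

$$\max\{a,\mu/2\}\le\|g\|\le3q^2,\qquad-aI\preceq H\preceq3I.\tag{9}$$

For small $\delta$ we have $\sigma\|g\|\le1$. Taking $\alpha=1/4$ in (3) then gives

$$P\ge\|g\|^2/8\ge a^2/8.\tag{10}$$

Let $\lambda=\sigma\|s\|$ and $\nabla m(s)=(r_v,r_u)$. By (3), this vector has norm at most $3q^2\|s\|$. Differentiating (8) in $v$ gives

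$$\xi+\lambda v=r_v,\qquad\text{that is,}\qquad(1+\lambda)v=iu-w+r_v.\tag{11}$$

It follows that

$$\|s\|\le3(|u|+a),\qquad|\xi|\le(\lambda+3q^2)\|s\|.\tag{12}$$

Differentiating in $u$ gives

$$-\operatorname{Im}\xi-\mu+(\operatorname{Re}w+h''+\lambda)u=r_u.$$

Eliminating $\xi$ with (11), we obtain

$$\big|\lambda(u+\operatorname{Im}v)-\mu\big|\le7q^2\|s\|.\tag{13}$$

Suppose that $|u|\ge q$. Then $\|s\|\le4|u|$, and (11) gives $|u+\operatorname{Im}v|\ge|u|-a-3q^2\|s\|\ge|u|/2$. Since $\mu\le q^2|u|$, (13) yields $\lambda\le58q^2$. We have shown that

$$|u|\ge q\quad\Longrightarrow\quad\sigma\le58q\ \text{ and }\ |\xi|\le244q^2|u|.\tag{14}$$

(a) Choose $C_1>58$ with $8/C_1^2<1-\eta_2$. If $\sigma\ge C_1q$, then $|u|<q$ by (14). The trial point therefore lies in the tube where $\psi$ is quadratic, and

$$F(x+s)-m(s)=\operatorname{Re}(\bar\xi E)+\tfrac12|E|^2-\tfrac12(\operatorname{Re}w)u^2+O(\mu|u|^3)-\tfrac13\sigma\|s\|^3.$$

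By (7) and (12), the first, second and fourth terms sum to at most $(\sigma q/2+2q)\|s\|^3\le\sigma\|s\|^3/6$. Maximizing over $\|s\|$ gives

$$F(x+s)-m(s)\le\tfrac12a\|s\|^2-\tfrac16\sigma\|s\|^3\le a^3/\sigma^2\le a^2/C_1^2.$$

By (10), $1-\rho\le8/C_1^2<1-\eta_2$.

(b) A successful step stays in $\{F\le\delta\}$, so $a^+<1/10$. Convexity of $h$ and (10) give

$$\tfrac12(a^+)^2\le\tfrac12a^2+\mu|u|-\tfrac18\eta_1a^2.\tag{15}$$

If $|u|\ge q$, then (7) and (14) give $a^+\ge\min\{u^2,|u|\}/10$. Thus $|u|<1$, and (15) gives $u^4/200\le q^4/2+q^3|u|$. This forces $|u|\le7q$. Substituting into (15) proves (b).

(c) Here $q\le\sqrt M\ell$, so (13) gives

$$\ell^3\le2M\ell\|s\|^2+7M\ell^2\|s\|.$$

Hence $\|s\|\ge\ell/(9M)$. By (12), $|u|\ge\ell/(30M)$ when $\delta$ is small. Part (b) and (12) also give $\|s\|=O(\ell)$ and $|\xi|=O(\ell^3)$, with constants depending on $M$. Therefore $a^+\ge u^2/5-O(\ell^3)\ge c\ell^2$.

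(d) By (9), the left side of the test in (4) is at most $2a^3/(3L_2^2)$, and the right side is at least $a^2/(4L_1)$. For small $\delta$, the gradient step is chosen.

Put $\alpha=1/L_1$. The step has $v=-\alpha w$ and $u=\alpha(\operatorname{Im}w+\mu)$. Thus $|u|\le\alpha(a+\mu)\le2\alpha q^2\le q$, and

$$\xi=(1-\alpha)\operatorname{Re}w+i(1-2\alpha)\operatorname{Im}w-i\alpha\mu.$$

By (7), $a^+\le(1-\alpha/2)a+2\alpha\mu$. Using (6),

$$\frac{a^+}{(\ell^+)^2}\le e^{4\alpha q^2}\Big(1-\frac\alpha2+2\alpha\ell\Big)\max\Big\{\frac a{\ell^2},1\Big\}\le\max\Big\{\frac a{\ell^2},1\Big\}.$$

The Hessian has norm at most $3$ along this short step. Hence $\|g^+\|\ge(1-3\alpha)\|g\|\ge e^{-6\alpha}\|g\|$. ∎

**Proof of Theorem 5.** Choose $M_1\ge1$ with $15\sqrt{M_1}\le\eta_1M_1^2/10$, and put

$$M=\max\{M_1,\ \gamma^{3/2}C_1\sqrt{M_1}\}.$$

Take $\delta$ from Lemma 4, decreasing it where needed. In parts (a)–(d) the floor is zero. The weights then stay positive, because $\nabla F$ never vanishes.

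*(a) The iterates enter the valley.* By Lemma 1(a), there are infinitely many successful iterations. By Lemma 1(b,c), the sum of $\|g_t\|^2$ over them is finite almost surely. So $g_t\to0$ along these iterations.

The $z$-component of $g_t$ has norm at least $\min\{a_t,1\}$, so $a_t\to0$ along them. The $y$-component then shows that $h'(y_t)\to0$, that is, $y_t\to\infty$. Hence some iterate has $F\le\delta$. From then on, $F$ does not increase, by Lemma 4(d).

*(b) The offset and the weight settle.* Put $A_t=a_t/\ell_t^2$ and $B_t=\sigma_t/\ell_t$. By (6) and Lemma 4(b,d), $\ell$ changes by a factor of at most $e^{7q}$ in one iteration. At a successful iteration, Lemma 4(b) gives

$$(A^+)^2\le e^{28q}\Big[(1-\tfrac{\eta_1}4)A^2+14\max\{\sqrt A,1\}\Big]\le(1-\tfrac{\eta_1}{10})\max\{A,M_1\}^2.$$

At an unsuccessful iteration, $A^+\le\max\{A,1\}$. Thus $A_t\le M_1$ from some time on.

A very successful iteration has $\sigma^+\le\max\{\sigma/\gamma,\|g\|\}$. Any other iteration has $\sigma^+\le\gamma C_1q$, by Lemma 4(a). In both cases,

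$$\sigma^+\le\max\{\sigma/\gamma,\ \gamma C_1q\}.\tag{16}$$

Take $\delta$ so small that $e^{7q}\le\sqrt\gamma$. Once $A\le M_1$, (16) gives $B^+\le\max\{B/\sqrt\gamma,M\}$. Therefore the bounds

$$A_t\le M_1,\qquad B_t\le M\tag{17}$$

eventually hold, and each iteration preserves them.

*(c) Progress along the valley is slow.* Let $\Lambda(y)=y/\ell(y)$. By (6), $|\Lambda'|\le2/\ell$. Under (17), each iteration changes $y$ by at most $7\sqrt M\ell$, so it increases $\Lambda$ by at most $28\sqrt M$. Hence there is $K_1\ge2$ such that, for all $t\ge K_1$, (17) holds and

$$\Lambda(y_t)\le29\sqrt M\,t.\tag{18}$$

Now $\ell^4=1/(\Lambda\log^2y)$ and $y\le\Lambda$. For a constant $c_0>0$ depending only on $M$, this gives

$$\ell_t^2\ge\frac{c_0}{\sqrt t\log t}\qquad(t\ge K_1).\tag{19}$$

*(d) The gradient stays large.* Choose $K$ so that $[K_1,K)$ contains a successful iteration. For $t\ge K$, let $j$ be the last successful iteration before $t$. By Lemma 4(c), (9) and (19),

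$$\|g_{j+1}\|\ge a_{j+1}\ge c\ell_j^2\ge\frac{c\,c_0}{\sqrt t\log t}.$$

For ARC, $x_t=x_{j+1}$, which proves the claim.

For SANC, rule (R) together with (9) and (19) gives

$$\sigma_{j+1}\ge\min\Big\{\sigma_{K_1},\ \min_{K_1\le i\le j}\ell_i^3/2\Big\}\ge1/t,$$

provided that $K$ is large enough. Also $\sigma_t\le M\ell_t\le1$. The number $n=t-j-1$ of intervening unsuccessful iterations therefore satisfies $\gamma^n\le t$. By Lemma 4(d),

$$\|g_t\|\ge e^{-6n/L_1}\|g_{j+1}\|\ge t^{-\omega}\|g_{j+1}\|.$$

*(e) Positive floors.* Let $\bar\sigma$ be the smallest weight up to time $K$ in the run without a floor. With $\sigma_{\min}\le\bar\sigma$ and the same random signs, the two runs agree up to time $K$.

After that time, a floor could invalidate only (16), which remains true whenever $\sigma_{\min}\le\ell$. Fix $t\ge K$ with $\sigma_{\min}^2\le c_0/(\sqrt t\log t)$. If (17) and (18) hold at a time $i\in[K,t]$, then (19) gives $\sigma_{\min}\le\ell_i$, so they also hold at time $i+1$. By induction they hold up to time $t$, and part (d) applies. Taking the constant of the theorem to be $\min\{c_0,c\,c_0\}$ completes the proof. ∎
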